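# The Least Dive of a Finite-State Hidden Markov Process: Taking Soundings beyond Occam's Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *dive* of a model, the rate at which it accumulates thermodynamic depth, is the entropy rate of its internal states. Crutchfield and Shalizi showed that the ε-machine has the least dive among optimal predictors whose states are functions of the past. We drop that restriction and minimize over all countable-state hidden Markov models that generate a given ergodic process exactly. Whenever the process has a finite-state generator, the infimum equals the exact common information rate of a block conditioned on its exterior, and finite-state models approach it. When the ε-machine is finite, its dive is the first of a sequence of finite-dimensional minima whose $n$th term is within $O(1/n)$ of the infimum. In that case any generator's saving over the ε-machine is at most linear in its oracular information, and this order is sharp whenever a saving is possible. For finite ε-machines without parallel edges, a graph condition decides whether one is possible. For Bernoulli sources with a dead time we find the minimum in closed form. For the golden mean process it is about $0.3606$ bits per step, against $2/3$ for the ε-machine.

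## I. Shallow Explanations

Many mechanisms can produce the same data. Some must make elaborate internal choices at every step, while others leave most of the variety in their output to noise that is forgotten at once. How many internal choices does a process force on any mechanism that produces it? And is its best predictor also its most economical producer?

Lloyd and Pagels [1] measured a system's depth by the entropy of its trajectory of states. Crutchfield and Shalizi [2] observed that this depends on which states are used, and they called its growth rate the dive. Their main theorem says that the causal states, which make up the ε-machine, have the least dive among all *prescient rivals*. These are the partitions of the set of pasts that predict as well as the whole past does.

Later optimality theorems also restrict the competition to predictive or partially deterministic models [3–5]. Some restriction is necessary. Löhr and Ay [6] found hidden Markov models with much less state entropy than the ε-machine, and state entropy bounds the dive. Ruebeck, James, Mahoney, and Crutchfield [7] then minimized the state entropy for binary Markov chains. That is a different objective from the dive, and we know of no earlier determination of the least dive over generators.

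Here we determine it for every ergodic process with a finite-state generator. We also extend the dive inequality of Ref. [2] to all countable-state generators, with a correction that vanishes for prescient rivals.

Our main tool comes from distributed simulation. Exact common information was introduced by Kumar, Li, and El Gamal [8] and studied for many variables by Li and El Gamal [9]. Yu and Tan [10] connected it to the Rényi divergence of order infinity, and Yu [11] recently gave a single-letter formula for memoryless pairs. Lemma 1 below is a one-shot, many-variable version of Yu and Tan's covering argument. The new work lies in passing between finite blocks and stationary machines without changing the process at all.

We first fix definitions and relate generators to mixtures of product laws. We then recall causal states and solve one family of examples completely. The general theorems come last.

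## II. Processes and Generators

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is a stationary ergodic process with law $\mu$ on a finite alphabet $\mathcal A$, with $|\mathcal A|\ge2$. Logarithms are binary and $\Lambda=\log|\mathcal A|$. We write $X_{a:b}=X_a\cdots X_{b-1}$ and omit infinite endpoints. The *exterior* of the block $X_{0:n}$ is $\omega=(X_{:0},X_{n:})$.

A *generator* of $X$ consists of a countable state set, labeled transition probabilities $T^{(x)}_{rr'}$, and a strictly positive stationary distribution, such that the stationary output has law $\mu$. The symbol $X_t$ is emitted on the transition from $R_t$ to $R_{t+1}$. We do not assume irreducibility, determinism, or finite state entropy. Let $P_r$ be the law of $X_{0:}$ given $R_0=r$.

The dive of a generator and the *least dive* of the process are
$$
v(R)=H[R_1|R_0],\qquad v_*=\inf_R v(R).
$$

We use one property repeatedly. Given the path $R_{0:n+1}$, the symbols $X_0,\dots,X_{n-1}$ are independent of one another and of the exterior.

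If $X$ has a finite generator, ergodicity implies that each of its recurrent classes generates $X$. So there is an irreducible finite generator. We denote one by $Z$, with $N$ states and stationary distribution $\pi$.

## III. Entropy and Mixtures

Let $p$ be a law on $\mathcal A^n$. A *mixture* for $p$ is an identity $p=\sum_w\lambda_wQ_w$ with positive weights, in which each $Q_w$ makes all $n$ coordinates independent. Put $D_\infty(Q\|p)=\log\max_{x:Q(x)>0}Q(x)/p(x)$ and
$$
G(p)=\inf H(\lambda),\qquad \Gamma(p)=\inf\sum_w\lambda_wD_\infty(Q_w\|p),
$$
with both infima taken over mixtures. The quantity $G$ is the exact common information of the coordinates [8,9].

Finite and countable mixtures give the same infima, since a tail of small weight can be replaced by point masses at vanishing cost. For fixed $Q_w$ both objectives are concave in $\lambda$, so $|\mathcal A|^n$ components suffice. By compactness, both infima are attained and are lower semicontinuous in $p$.

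The functional $\Gamma$ is additive:
$$
\Gamma(p\otimes p')=\Gamma(p)+\Gamma(p'). \tag{1}
$$
Indeed, each component for $p\otimes p'$ has the form $Q\otimes Q'$, and $D_\infty$ adds over the two factors. Taking marginals of a mixture gives one inequality, and multiplying two mixtures gives the other.

**Lemma 1.** *There is a constant $c$, depending only on $|\mathcal A|$, such that every law $p$ on $\mathcal A^n$ satisfies*
$$
\Gamma(p)\le G(p)\le\Gamma(p)+c\log(2n).
$$

*Proof.* In any mixture $\lambda_wQ_w\le p$, so $D_\infty(Q_w\|p)\le-\log\lambda_w$. This gives the first inequality.

For the second, take a finite mixture attaining $\Gamma(p)$. Put $m_w=2^{D_\infty(Q_w\|p)}\ge1$ and $L=3n^2\ln(n|\mathcal A|^n)$. Let $\Pi_w$ be independent Poisson variables with means $L\lambda_wm_w$, and set
$$
\lambda'_w=\frac{\Pi_w}{Lm_w},\qquad p'=\sum_w\lambda'_wQ_w .
$$
If $p(x)>0$, then $Lp'(x)/p(x)$ has mean $L$ and is a combination of the $\Pi_w$ with coefficients in $[0,1]$. By Chernoff's bound it exceeds $(1+1/n)L$ with probability at most $e^{-L/(3n^2)}$. Hence $p'\le(1+1/n)p$ everywhere, except on an event of probability at most $1/n$.

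Off that event, give $Q_w$ the weight $\lambda'_w/(1+1/n)$. On it, give every $Q_w$ weight zero. What remains of $p$ is a nonnegative measure of some mass $\rho$, and we split it into point masses. The sum $\sum_w\lambda'_w$ has mean $1$ and variance at most $1/L$, so
$$
\mathbb E\rho\le\frac1n+\frac1n+\frac1{\sqrt L}\le\frac3n .
$$
Every nonzero weight on a $Q_w$ is at least $1/(2Lm_w)$. The new mixture therefore has entropy at most
$$
\log(2L)+\sum_w\lambda'_w\log m_w+\rho n\Lambda+1 .
$$
This has expectation at most $\Gamma(p)+\log(2L)+3\Lambda+1$, so some realization does as well. ∎

Generators give mixtures. Enumerate the states of a generator, and let $F_n$ consist of the first $n$.

**Lemma 2.** *For every generator of finite dive there are variables $W_n$ with $H[W_n]\le nv(R)+o(n)$ such that, given $W_n$, the symbols of $X_{0:n}$ are independent of one another and of the exterior.*

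*Proof.* Let $W_n=R_{0:n+1}$ if $R_0\in F_n$, and $W_n=X_{0:n}$ otherwise. Then
$$
H[W_n]\le\log(n+1)+nv(R)+n\Lambda\Pr(R_0\notin F_n).\qquad∎
$$

Conversely, mixtures give generators, provided each component specifies how the process is to continue.

**Lemma 3.** *Suppose that for each state $i$ of $Z$ there is a finite decomposition*
$$
P_i=\sum_w\lambda_{iw}\,Q_{iw}\otimes P_{j(i,w)}, \tag{2}
$$
*with each $Q_{iw}$ a product law on $\mathcal A^n$. Then $X$ has a finite generator of dive at most $\big(\sum_i\pi_iH(\lambda_i)+c_Z\big)/n$, where $c_Z$ depends only on $Z$.*

*Proof.* The new machine runs in cycles. A cycle starting at node $i$ draws $w\sim\lambda_i$ and an independent target $i'\sim\pi$. It emits $n$ symbols from the factors of $Q_{iw}$. It then runs $Z$ from $j(i,w)$ until $Z$ is in state $i'$, which may take no steps. The next cycle starts at node $i'$. (This way of restoring $\pi$ is the naive stopping rule of Ref. [12].)

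The states needed are the nodes, the tuples $(i,w,i',k)$ with $0<k<n$, and the pairs $(j,i')$ with $j\ne i'$. The reachable ones form a finite irreducible chain.

By Eq. (2) and the strong Markov property, one cycle followed by a sample of $P_{i'}$ has law $P_i$. Iterating shows that the whole output from node $i$ has law $P_i$. The stationary output is the Cesàro limit of the shifts of $P_i$, which is $\mu$.

The dive is the mean entropy of the state path per cycle divided by the mean cycle length. Cycles start from $\pi$ and last at least $n$ steps. The entropy per cycle is at most $\sum_i\pi_iH(\lambda_i)+(1+t_Z)\log N$, where $t_Z$ is the largest mean hitting time of $Z$. ∎

## IV. Causal States and Their Rivals

The causal state $S_t$ is the class of pasts that give the same conditional law for the future as $X_{:t}$ does [2,3]. It updates deterministically: $S_{t+1}=\delta(S_t,X_t)$. We extend $\delta$ to words, with $\delta(s,w)$ defined when $P_s(w)>0$. If there are countably many causal states, they form an irreducible generator, the ε-machine. Its dive is $v_\epsilon=H[S_1|S_0]$.

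A general generator's state need not reveal the causal state. We measure its departure from prediction by
$$
\eta(R)=\min_g\Pr\big(S_0\ne g(R_0)\big),\qquad \zeta(R)=I[R_0;X_{0:}\,|\,X_{:0}].
$$
The second quantity is the *oracular information* of Ref. [13].

The countable prescient rivals of Ref. [2] fit into this setting. Such a rival $\hat R$ refines the causal states, so $S_t=g(\hat R_t)$. Define
$$
T^{(x)}_{rr'}=\Pr(X_0=x,\hat R_1=r'\,|\,\hat R_0=r).
$$
From $r$, this machine emits $x$ with probability $P_{g(r)}(x)$ and moves to a state $r'$ with $g(r')=\delta(g(r),x)$. It therefore projects onto the ε-machine and is a generator with $\eta=\zeta=0$. Its dive is $H[\hat R_1|\hat R_0]$, the quantity that Ref. [2] bounds below by $v_\epsilon$.

## V. Trouble with the Golden Mean

Fix an integer $k\ge2$ and $0<q<1$, and put $\bar q=1-q$. The *dead-time process* follows each $1$ by $k-1$ forced zeros. It then emits $1$ with probability $q$ at each step until it succeeds. The gaps between ones are independent and equal $g\ge k$ with probability $q\bar q^{\,g-k}$. The ε-machine has $k$ states and
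$$
v_\epsilon=\frac{H(q,\bar q)}{1+(k-1)q}.
$$

Here is another way to produce the process. Concatenate independent *templates*:
$$
\begin{aligned}
&0^{k-1}{*} &&\text{with probability }\lambda_0=q+\bar q^{\,k},\\
&0^{k-1+r}1 &&\text{with probability }\lambda_r=q\bar q^{\,r},\quad 1\le r<k .
\end{aligned}
$$
Each $*$ independently becomes $1$ with probability $y_*=q/\lambda_0$, and $0$ otherwise. A gap $g=mk+r$ with $0\le r<k$ arises in exactly one way. It uses $m=\lfloor g/k\rfloor$ templates and has probability $\bar q^{\,k(m-1)}q\bar q^{\,r}$, as required.

The states need only track the templates. With mean template length $\bar L=k+\sum_r r\lambda_r$, this finite generator has dive $H(\lambda)/\bar L$.

**Proposition.** *For every dead-time process, $v_*=H(\lambda)/\bar L$.*

*Proof.* Let $\mu_n$ be the law of $X_{0:n}$. Lemmas 1 and 2 give $nv(R)+o(n)\ge\Gamma(\mu_n)$, so we bound $\Gamma(\mu_n)$ from below.

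Put $z=q/\bar q^{\,k}$, and let $|x|$ count the ones in $x$. A gap $g$ has probability $z\bar q^{\,g}$. Hence $\mu_n(x)\le C\bar q^{\,n}z^{|x|}$, where the constant $C=C(k,q)$ absorbs the two boundary runs.

Let $Q$ be a component of a mixture for $\mu_n$. Put $y_i=Q(x_i=1)$ and $B=\{i:y_i>0\}$. Maximizing one coordinate at a time gives
$$
D_\infty(Q\|\mu_n)\ge-\log C-n\log\bar q+\sum_{i\in B}\phi(y_i),\qquad \phi(y)=\log\max\{1-y,\,y/z\}.
$$
The function $\phi$ decreases up to $z/(1+z)=y_*$, and it is increasing and concave after that. So the line $by-a$ that agrees with $\phi$ at $y_*$ and at $1$ lies below $\phi$ on $[0,1]$. Since $b>0$ and $\phi(y_*)<0$, we have $a>0$.

The indicator word of $B$ has positive probability, so the points of $B$ are at least $k$ apart. Also, $B$ contains the ones of every $x$ in the support of $Q$. Thus $|B|\le M(x)$, where $M(x)$ is the largest size of a $k$-separated set of positions containing the ones of $x$. Averaging over the mixture gives
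$$
\Gamma(\mu_n)\ge-\log C-n\log\bar q+b\,\mathbb E|X_{0:n}|-a\,\mathbb EM(X_{0:n}).
$$

Each complete gap $g$ contributes $\lfloor g/k\rfloor$ to $M$, which is its number of templates. The boundary runs have bounded mean length. Hence $\mathbb EM/n\to1/\bar L$. The density of ones is $(\lambda_0y_*+\sum_{r\ge1}\lambda_r)/\bar L$. Therefore
$$
\bar L\,v(R)\ge\lambda_0\big[\phi(y_*)-k\log\bar q\big]+\sum_{r\ge1}\lambda_r\big[\phi(1)-(k+r)\log\bar q\big].
$$
The brackets equal $-\log\lambda_0$ and $-\log\lambda_r$, respectively. ∎

The case $k=2$, $q=1/2$ is the golden mean process. An optimal generator has three states, with edges labeled symbol|probability:
$$
\mathbf A\xrightarrow{0|1}\mathbf B,\qquad \mathbf B\xrightarrow{0|\frac14,\;1|\frac12}\mathbf A,\qquad \mathbf B\xrightarrow{0|\frac14}\mathbf C,\qquad \mathbf C\xrightarrow{1|1}\mathbf A .
$$
So $v_*=\frac49H(\frac14,\frac34)\approx0.3606$, while $v_\epsilon=2/3$. The dual total correlation bound of Ref. [9] gives only $v_*\ge H[X_0|X_{:0}]-H[X_0|X_{:0},X_{1:}]\approx0.2075$.

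## VI. Optimal Shallowness among Generators

We now state three general results and then prove them in turn. The first identifies the least dive. The second locates it from a single block length. The third limits how far a given generator can undercut the ε-machine.

**Theorem 1.** *Suppose the ergodic process $X$ has a finite generator. Let $p_\omega$ be the conditional law of $X_{0:n}$ given its exterior. Then*
$$
v_*=\lim_{n\to\infty}\frac1n\mathbb E\,G(p_\omega)=\lim_{n\to\infty}\frac1n\mathbb E\,\Gamma(p_\omega),
$$
*and finite generators come arbitrarily close to $v_*$.*

**Theorem 2.** *Suppose the ε-machine is finite. Let $p_{ss'}$ be the law of $X_{0:n}$ given $S_0=s$ and $S_n=s'$, and put*
$$
V_n=H[S_n|S_0]+\mathbb E\,\Gamma(p_{S_0S_n}).
$$
*Then $V_1=v_\epsilon$, and for every $n\ge1$,*
$$
\frac{V_n-K}{n}\le v_*\le\frac{V_n}{n},
$$
*where $K$ is the constant in Eq. (6). In particular, $v_*=v_\epsilon$ if and only if $V_n=nV_1$ for all $n$.*

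**Theorem 3.** *Suppose the ε-machine is countable, and let $\theta$ be the infimum of its nonzero state-to-state transition probabilities. Every generator satisfies*
$$
v(R)\ge v_\epsilon-3\,\eta(R)\log\frac{2|\mathcal A|}{\theta^2},
$$
*where the correction is read as zero if $\eta(R)=0$, even when $\theta=0$. If the laws $P_s$ are pairwise at total variation distance at least $d>0$, then $\eta(R)\le(2\ln2)\,\zeta(R)/d^2$.*

A finite ε-machine has $\theta>0$ and $d>0$. For it, Theorem 3 gives $v(R)\ge v_\epsilon-C\zeta(R)$, with $C$ depending only on the process.

### A. Nothing Is Shallower than the Common Information Rate

Given $\omega$, the variable $W_n$ of Lemma 2 supplies a mixture for $p_\omega$. Hence $\mathbb E\,G(p_\omega)\le H[W_n|\omega]\le nv(R)+o(n)$, and
$$
\limsup_n\frac1n\mathbb E\,G(p_\omega)\le v_* . \tag{3}
$$

### B. Finite Machines Come Arbitrarily Close

To apply Lemma 3 we must attach initial and final states to a mixture. The states $Z_0$ and $Z_n$ will not do in general. For example, $Z$ might track the parity of a sequence of fair coin flips, and conditioning on that parity would destroy their independence.

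We therefore replace $Z_n$ by a new state $J$, chosen so that $(Z_0,J)$ hardly depends on the middle of the block. Write $P^y$ for the law, under $P$, of what follows an initial word $y$. We use the theorem of Blackwell and Dubins [14]: if $P\ll\bar P$ are laws on $\mathcal A^{\mathbb N}$, then for $y=X_{0:\ell}$ the total variation distance between $P^y$ and $\bar P^y$ tends to zero $P$-almost surely.

**Lemma 4.** *There are numbers $\varepsilon_\ell\to0$ with the following property. For $n\ge2\ell$, one can couple a variable $J\in\{1,\dots,N\}$ to $(X,Z_0)$ so that:*

*(a) Given $Z_0=i$ and $J=j$, the block $X_{0:n}$ is independent of its exterior. Its law $p_{ij}$ satisfies*
$$
P_i=\sum_j\Pr(J=j|Z_0=i)\;p_{ij}\otimes P_j .
$$

*(b) There are nonnegative functions $a_i(X_{:\ell})$ and $b_j(X_{n-\ell:})$ with*
$$
\Pr(Z_0=i,J=j\,|\,X)\ge a_ib_j\ \text{ a.s.},\qquad \mathbb E\sum_{i,j}a_ib_j\ge1-\varepsilon_\ell .
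$$

*Proof.* For $u\in\mathbb R^N$ write $P_u=\sum_ku_kP_k$, and let $\|P_u\|$ be the total mass of $|P_u|$. Put $\bar P=P_\pi$ and $\beta_k=dP_k/d\bar P\le1/\pi_k$.

*The coupling.* The convex hull of the $P_k$ is a polytope, familiar from realization theory [15]. It contains every $P_k^y$ and $\bar P^y$. Triangulate it without new vertices. Barycentric coordinates then give a continuous map $\sigma$ from the polytope to probability vectors, with $P_{\sigma(P)}=P$.

Put $m=n-\ell$ and $y=X_{m:n}$. Sample $(X_{:n},Z_0,Z_m)$ from the generator $Z$. Then draw $J\sim\sigma(P^y_{Z_m})$, and finally $X_{n:}\sim P_J$. The continuation has conditional law $P^y_{Z_m}$, just as it does under $Z$. So the law of $(X,Z_0,Z_m)$ is unchanged, and (a) follows from the construction.

*The left end.* Define
$$
\alpha_k=\Pr(Z_\ell=k|X_{:\ell}),\qquad \xi_i=\Pr(Z_0=i|X_{:\ell}),
$$
$$
u^i_k=\Pr(Z_0=i,Z_\ell=k|X_{:\ell})-\xi_i\alpha_k .
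$$
Bayes' rule gives
$$
\Pr(Z_0=i|X)=\xi_i+\frac{dP_{u^i}}{dP_\alpha}(X_{\ell:}). \tag{4}
$$
Thus $\mathbb E\|P_{u^i}\|=\mathbb E|\Pr(Z_0=i|X)-\xi_i|$. This tends to zero as $\ell\to\infty$, by martingale convergence.

On each of the finitely many coordinate subspaces of $\mathbb R^N$, the map $u\mapsto P_u$ has a bounded right inverse on its range. The vector $u^i$ vanishes wherever $\alpha$ does. So $P_{u^i}=P_{u'}$ for some $u'$ that vanishes wherever $\alpha$ does and has $\max_k|u'_k|\le C\|P_{u^i}\|$. Here $C$ depends only on $Z$. If $\alpha_{\min}$ is the least positive entry of $\alpha$, it follows that
$$
|P_{u^i}|\le\frac{C\|P_{u^i}\|}{\alpha_{\min}}\,P_\alpha
$$
as measures. By Eq. (4),
$$
a_i:=\big(\xi_i-C\|P_{u^i}\|/\alpha_{\min}\big)_+\le\Pr(Z_0=i|X).
$$
By stationarity, the law of $\alpha_{\min}$ does not depend on $\ell$. Hence $\sum_ia_i\to1$ in probability.

*The right end.* Bayes' rule also gives
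$$
\Pr(J=j\,|\,X,Z_0,Z_m=k)=f^k_j:=\frac{\sigma_j(P^y_k)\,\beta_j(X_{n:})}{\sum_l\sigma_l(P^y_k)\,\beta_l(X_{n:})}. \tag{5}
$$
Almost surely $Z_m$ lies in $E=\{k:\beta_k(X_{m:})>0\}$. On $\{\beta_k>0\}$ the laws $P_k$ and $\bar P$ have the same null sets, so $f^k$ is almost surely defined for all $k\in E$. Put $b_j=\min_{k\in E}f^k_j$. Then $\Pr(J=j|X,Z_0)\ge b_j$, which proves the first inequality in (b).

The law of $(b_j)$ depends only on $\ell$, so shift time to make $m=0$. Let $\bar\sigma=\sigma(\bar P^y)$. The Blackwell–Dubins theorem and the uniform continuity of $\sigma$ give
$$
\max_{k\in E}|\sigma(P^y_k)-\bar\sigma|\to0\quad\text{a.s.}
$$
Moreover, $\sum_l\bar\sigma_l\beta_l(X_{\ell:})$ is the density $d\bar P^y/d\bar P$ evaluated at a sample from $\bar P^y$. It is therefore at most $t$ with probability at most $t$.

The $\beta_l$ are bounded, so Eq. (5) now shows that the probability vectors $f^k$, $k\in E$, approach one another in probability. Hence $\sum_jb_j\to1$ in probability. Both $\sum_ia_i$ and $\sum_jb_j$ lie in $[0,1]$, and we may take
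$$
\varepsilon_\ell=\mathbb E\Big(1-\sum_ia_i\Big)+\mathbb E\Big(1-\sum_jb_j\Big).\qquad∎
$$

*Proof of Theorem 1.* Fix a typical exterior $\omega$ and condition on it. Let $W$ index a mixture $\sum_w\lambda_wQ_w$ attaining $G(p_\omega)$, and take $W$ independent of $(Z_0,J)$ given the block. By Lemma 4(b) we can add a flag $\Phi\in\{0,1\}$ with
$$
\Pr(X_{0:n}=x,\,W=w,\,Z_0=i,\,J=j,\,\Phi=1\mid\omega)=\lambda_wQ_w(x)\,a_ib_j .
$$
The factor $a_ib_j$ depends on $x$ only through its first and last $\ell$ symbols.

Let $W'$ consist of $W$, the flag, these $2\ell$ symbols, and also the whole block if $\Phi=0$. Given $(Z_0,J,W')$, the block has a product law. This law is $Q_W$ with its ends fixed if $\Phi=1$, and a point mass otherwise. By Lemma 4(a), $W'$ supplies a mixture for each $p_{ij}$ with $\Pr(i,j|\omega)>0$. Therefore
$$
\sum_{i,j}\Pr(i,j|\omega)\,G(p_{ij})\le G(p_\omega)+1+2\ell\Lambda+n\Lambda\Pr(\Phi=0|\omega).
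$$
Here $\Pr(\Phi=0|\omega)=1-\mathbb E[\sum_{i,j}a_ib_j\,|\,\omega]$. Averaging over $\omega$ gives
$$
\mathbb E\,G(p_{Z_0J})\le\mathbb E\,G(p_\omega)+1+2\ell\Lambda+n\Lambda\varepsilon_\ell .
$$

Insert optimal mixtures for the $p_{ij}$ into Lemma 4(a). This gives a decomposition of the form (2), with mean entropy at most $\log N+\mathbb E\,G(p_{Z_0J})$. Lemma 3 yields a finite generator of dive at most
$$
\frac{\mathbb E\,G(p_\omega)+1+2\ell\Lambda+\log N+c_Z}{n}+\Lambda\varepsilon_\ell .
$$
Take the lower limit in $n$ and then let $\ell\to\infty$. Together with Eq. (3), this proves the formula for $G$ and the claim about finite generators. Lemma 1 gives the formula for $\Gamma$. ∎

### C. The ε-Machine Is the First Rung of a Ladder

Now let the ε-machine be finite. For a word $w$, let $\operatorname{Im}(w)$ be the set of all defined values $\delta(s,w)$. Following the minimal-rank device of automata theory, choose a word $u$ of positive probability that minimizes $|\operatorname{Im}(u)|$. Put
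$$
K=\Lambda\cdot\mathbb E\big[\text{length of the shortest suffix of }X_{:0}\text{ that contains }u\big]. \tag{6}
$$
This is finite, because a finite irreducible machine avoids $u$ for $k$ steps with exponentially small probability.

The word $u$ need not synchronize the ε-machine. It does so, however, with the help of any generator.

**Lemma 5.** *Let $R$ be a generator and let $w$ be a word containing $u$. On each event $\{X_{-|w|:0}=w,\ R_0=r\}$, the causal state $S_0$ is almost surely constant.*

*Proof.* Suppose that $s\ne s'$ both occur with positive probability on this event. Given either alternative, the future has law $P_r$.

If $P_r(y)>0$, then $wy$ has positive probability, and minimality gives $|\operatorname{Im}(wy)|=|\operatorname{Im}(w)|=|\operatorname{Im}(u)|$. So $\delta(\cdot,y)$ is defined and injective on $\operatorname{Im}(w)$. In particular, $\delta(s,y)\ne\delta(s',y)$.

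On the other hand, $S_m$ is a function of $X_{:m}$. By martingale convergence and stationarity, there are functions $\psi_m$ with $\Pr(S_m\ne\psi_m(X_{0:m}))\to0$. Conditioning on each of the two alternatives shows that
$$
\delta(s,X_{0:m})=\psi_m(X_{0:m})=\delta(s',X_{0:m})
$$
with $P_r$-probability tending to one. This is a contradiction. ∎

*Proof of Theorem 2.* Fix $n$, cut $X_{0:mn}$ into $m$ blocks, and let $\Sigma=(S_0,S_n,\dots,S_{mn})$. Given $\Sigma$, the blocks are independent with laws of the form $p_{ss'}$. Call their joint law $p_\Sigma$. By Eq. (1),
$$
H[\Sigma|S_0]+\mathbb E\,\Gamma(p_\Sigma)=mV_n . \tag{7}
$$

For the upper bound, decompose each $P_s$ according to $\Sigma$ and apply Lemma 1 to $p_\Sigma$. This gives a decomposition (2) with block length $mn$ and mean entropy at most $mV_n+c\log(2mn)$. Apply Lemma 3 and let $m\to\infty$ to get $v_*\le V_n/n$.

For the lower bound, take a generator of finite dive. Let $U_k$ be the shortest suffix of the $k$th block that contains $u$, or the whole block if there is none. The possible values of $U_k$ form a suffix-free set, so Kraft's inequality gives $H[U_k]\le\Lambda\,\mathbb E|U_k|\le K$. With $W_{mn}$ as in Lemma 2, put
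$$
W=(W_{mn},S_0,U_1,\dots,U_m).
$$
Conditioning on a value of $U_k$ merely fixes some coordinates, and $S_0$ is a function of the exterior. So $X_{0:mn}$ has a product law given $W$.

The variable $W$ also determines $\Sigma$. This is clear when $W_{mn}$ is the whole output. Otherwise $W_{mn}$ is the state path. Lemma 5 then determines $S_{kn}$ if $U_k$ contains $u$, and $S_{kn}=\delta(S_{(k-1)n},U_k)$ if it does not. Lemma 1 and Eq. (7) give
$$
mn\,v(R)+mK+o(m)\ge H[W]=H[\Sigma]+H[W|\Sigma]\ge mV_n .
$$
Divide by $mn$ and let $m\to\infty$.

Finally, $\Gamma$ vanishes on one-symbol laws, so $V_1=v_\epsilon$. Using the causal state path as the mixture index gives $V_n\le nV_1$. The last assertion of the theorem follows. ∎

The criterion can often be read from the graph of the machine. Call $(s,x,x',w)$ a *detour* if $x$ and $x'$ are symbols, $w$ is a word, and
$$
\delta(s,x)\ne\delta(s,x'),\qquad\delta(s,xw)=\delta(s,x'w),
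$$
with all four values defined. *Parallel edges* are distinct symbols that lead from one state to the same state.

**Corollary.** *A finite ε-machine with no detour has $v_*=v_\epsilon$. A countable ε-machine with a detour and no parallel edges has $v_*<v_\epsilon$. Hence a finite ε-machine without parallel edges has the least dive among all generators exactly when it has no detour.*

*Proof.* Suppose there is no detour, and let $Q$ be a component of a mixture for $p_{ss'}$. Two words in its support that differ in one place follow the same causal state path from $s$. The support is a Cartesian product, so all its words follow one path $\gamma$. Summing $Q\le2^{D_\infty(Q\|p_{ss'})}p_{ss'}$ over the words with that path gives
$$
D_\infty(Q\|p_{ss'})\ge-\log\Pr(\gamma\,|\,S_0=s,S_n=s').
$$
Averaging gives $V_n\ge nv_\epsilon$, and Theorem 2 applies.

Now suppose there is a detour and there are no parallel edges. Put $n=|xw|$. Consider the machine that, every $n$ steps, draws the next $n$ causal states at once and then spells out the corresponding word. With a uniformly random phase, it is a generator of dive $v_\epsilon$. At $s$, merge the choices $xw$ and $x'w$ into one choice whose first symbol is random, with the appropriate bias. The output is unchanged and the dive falls strictly. ∎

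For example, the even process, whose runs of ones have even length, has no detour. No generator is shallower than its ε-machine. The logistic map example of Ref. [2] has no parallel edges, and the words $aab$ and $bab$ lead to the same causal state. Its ε-machine is therefore not its shallowest generator.

### D. Nothing Gets Shallower without Peeking

For a finite ε-machine, Fano's inequality would give a correction of order $\eta\log(1/\eta)$. We remove the logarithm by comparing each generator path with a single causal state path.

*Proof of Theorem 3.* Assume $v(R)<\infty$, and let $g$ attain $\eta=\eta(R)$. Put $\mathbf R=R_{0:n+1}$ and
$$
e_k=\Pr\big(S_k\ne g(R_k)\,\big|\,\mathbf R\big),\qquad0\le k\le n,
$$
so that $\mathbb Ee_k=\eta$. Call time $k$ *good* if $e_k\le1/3$, and *bad* otherwise. There are at most $3\sum_ke_k$ bad times.

Given $\mathbf R$, the symbols are independent of one another and of $S_0$. So $S_0,\dots,S_n$ is conditionally a Markov chain with at most $|\mathcal A|$ successors at each step. For consecutive good times $k<k'$,
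$$
\Pr\big(S_{k'}=g(R_{k'})\,\big|\,S_k=g(R_k),\mathbf R\big)\ge1-\tfrac32e_{k'}\ge2^{-3e_{k'}}.
$$
Some choice of the intermediate states carries at least a fraction $|\mathcal A|^{-(k'-k-1)}$ of this probability. At the first good time $k$, the state $g(R_k)$ has conditional probability $1-e_k\ge2^{-3e_k}$.

Joining these pieces gives a causal state path $\mathbf s$, determined by $\mathbf R$, that runs from the first good time to the last. It agrees with $g(R_k)$ at every good time, and
$$
\Pr(\mathbf s|\mathbf R)\ge2^{-D},\qquad D=3(1+\Lambda)\sum_ke_k .
$$
Let $t(s,s')$ denote the state-to-state transition probabilities of the ε-machine. For each fixed value of $\mathbf R$,
$$
\Pr(\mathbf R)\,2^{-D}\le\Pr(\mathbf s)\le\prod_kt(s_k,s_{k+1}). \tag{8}
$$

Call time $k$ *spoiled* if it is bad or if $S_k\ne g(R_k)$. Given $\mathbf R$, this has probability at most $3e_k$. Let $B_k$ be the event that $k$ or $k+1$ is spoiled, so that $\Pr(B_k)\le6\eta$. Off $B_k$ we have $(s_k,s_{k+1})=(S_k,S_{k+1})$. With $Y_k=-\log t(S_k,S_{k+1})\ge0$, Eq. (8) gives
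$$
-\log\Pr(\mathbf R)\ge\sum_{k<n}Y_k\mathbf 1_{B_k^c}-D .
$$
This also holds, trivially, when there is no good time.

Integrate over $\{R_0\in F_n\}$. The left side contributes at most $\log(n+1)+nv(R)$. The $Y_k$ are identically distributed with finite mean $v_\epsilon$, so omitting $\{R_0\notin F_n\}$ loses only $o(n)$ on the right. Also $\mathbb E[Y_k\mathbf 1_{B_k}]\le6\eta\log(1/\theta)$, and this expectation is zero when $\eta=0$. Dividing by $n$ and letting $n\to\infty$ gives
$$
v(R)\ge v_\epsilon-6\eta\log(1/\theta)-3\eta(1+\Lambda),
$$
which is the first claim.

For the second, note that $\zeta(R)=\mathbb E\,D_{\rm KL}(P_{R_0}\|P_{S_0})$. Let $g(r)$ be the causal state whose law is at distance less than $d/2$ from $P_r$, if there is one, and let it be arbitrary otherwise. If $S_0\ne g(R_0)$, then $P_{R_0}$ and $P_{S_0}$ are at distance at least $d/2$. By Pinsker's inequality their divergence is then at least $d^2/(2\ln2)$. Taking expectations completes the proof. ∎

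By Sec. IV, the case $\eta=0$ contains the dive inequality of Ref. [2] for all countable prescient rivals.

The linear order cannot be improved for any finite ε-machine with $v_*<v_\epsilon$. By Theorem 1 there is a finite generator $R$ with $v(R)<v_\epsilon$, and its oracular information is finite. Take the disjoint union of $R$, with stationary weight $\lambda$, and the ε-machine, with weight $1-\lambda$. This generator has error $\lambda\eta(R)$, oracular information $\lambda\zeta(R)$, and dive $v_\epsilon-\lambda\,(v_\epsilon-v(R))$. All three depart linearly from the ε-machine's values as $\lambda$ increases from zero.

## VII. Conclusion

For an ergodic process with a finite generator, the dive can be freed from any choice of states. Its infimum over countable-state generators is the rate of shared randomness needed to make the symbols of a block independent, given their surroundings.

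When the ε-machine is finite, its dive is the one-step approximation to that rate, and the $n$-step approximation is accurate to $K/n$. A generator can then be shallower only by holding information about the future that the past does not supply, and the saving is at most proportional to that information.

Three questions remain open here. Theorem 1 gives no rate of convergence when the ε-machine is infinite. We have not determined in general when the infimum is attained, although it is for dead-time processes. And we have not treated generators with uncountably many states.
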